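# $\alpha\ell_1-\beta\ell_2$ regularization without coercivity: generic failure of minimization and convergence of soft thresholding

Claude

*Autonomous unpublished manuscript*

> **Abstract.** We study the penalty $\alpha\|\cdot\|_1-\beta\|\cdot\|_2$ for nonlinear ill-posed equations $F(x)=y^\dagger$ in $\ell_2$, in the non-coercive range $\beta\ge\alpha$. For $\alpha=\beta$ and weakly sequentially closed $F$ with $F(0)\ne y^\dagger$, we give a necessary and sufficient condition for almost minimizers of the Tikhonov functional to converge. For an injective compact linear operator $A$, it holds at all nonzero solutions in $\ell_1$ exactly when no cluster point of the normalized columns lies in $A(\ell_1)$. Failure is generic: if $F$ is completely continuous, then in a Baire-generic orthonormal basis no minimizer has more than one nonzero entry, whatever the data and the parameter.
>
> The associated soft thresholding algorithm is nevertheless a regularization method, in every basis and for every fixed ratio $\beta/\alpha$. We prove this for solutions $0\ne x^\dagger\in\ell_1$ and suitable step sizes, assuming that $F'(x^\dagger)$ is injective and that the tangential cone condition holds on a ball about $x^\dagger$ containing the initial guess. No source condition or early stopping is needed, and sparse solutions are recovered with error $O(\delta)$. For sparse solutions, a close initial guess and suitably decreasing thresholds, $O(\log(1/\delta))$ steps suffice, and continuous differentiability can replace the cone condition.

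## 1 Introduction

The functional $\alpha\|\cdot\|_1-\beta\|\cdot\|_2$ is a standard non-convex penalty in sparse recovery [6, 7, 22]. Its best known member is the one with $\alpha=\beta$. This member vanishes on all coordinate axes, so it is not coercive and the usual theory of variational regularization does not cover it. In this paper we determine when it regularizes an ill-posed problem, and what the algorithm designed to minimize it computes.

We consider the equation
$$F(x)=y^\dagger ,\tag{1.1}$$
where $F$ maps the real space $\ell_2$ into a real Hilbert space $Y$. We assume that there is a solution $x^\dagger\in\ell_1$ and that the data satisfy $\|y^\delta-y^\dagger\|\le\delta$. The unit vectors are denoted by $e_j$, the support of $x$ by $I(x)$, and the closed $\ell_2$-ball of radius $\rho$ about $x^\dagger$ by $B_\rho$. A vector is *sparse* if its support is finite. For $\alpha>0$ and $\beta=\eta\alpha\ge0$, put
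$$\mathcal J^\delta_{\alpha,\beta}(x)=\tfrac12\|F(x)-y^\delta\|^2+\alpha\mathcal R_\eta(x),\qquad \mathcal R_\eta(x)=\|x\|_1-\eta\|x\|_2 .\tag{1.2}$$
The ST-$(\alpha\ell_1-\beta\ell_2)$ algorithm of Ding and Han [7], with a fixed step size $s$ as in their experiments, is
$$z^k=\mathbb S_{\alpha/\lambda}\Big(x^k+\frac{\beta}{\lambda}u(x^k)-\frac1\lambda F'(x^k)^*(F(x^k)-y^\delta)\Big),\qquad x^{k+1}=x^k+s(z^k-x^k).\tag{1.3}$$
Here $\lambda>0$, $u(x)=x/\|x\|_2$, $u(0)=0$, and $\mathbb S_t$ is componentwise soft thresholding at level $t$.

Regularization with the convex $\ell_1$ penalty goes back to [5]. Linear convergence rates were proved in [9], and rates for non-sparse solutions in [4]. Flemming and Gerth [8] showed that for linear problems injectivity can replace the source condition. Thresholding algorithms for nonlinear problems were studied in [1, 18], where convergence to stationary points is the main concern. For convex penalties, error bounds for computed iterates are known for Newton-type methods [13].

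For $\alpha>\beta$, Ding and Han [7] prove that minimizing (1.2) is well-posed. They obtain the rate $O(\delta)$ for sparse $x^\dagger$ from the source condition
$$e_i=F'(x^\dagger)^*\omega_i,\qquad i\in I(x^\dagger),\tag{1.4}$$
together with the case $x=x^\dagger$, $\gamma<\frac12$ of the tangential cone condition
$$\|F(\tilde x)-F(x)-F'(x)(\tilde x-x)\|\le\gamma\|F(\tilde x)-F(x)\| .\tag{1.5}$$
Their work leaves two gaps. First, for $\alpha=\beta$ they assume that $F$ itself is coercive, and obtain weak convergence without a rate. Coercivity excludes every linear ill-posed problem and every completely continuous $F$. Second, their error bounds concern global minimizers, while the algorithm is only shown to have a subsequence converging to a stationary point, in $\mathbb R^n$.

More recent results for $\alpha=\beta$ [12, 20] are finite-dimensional and use conditions of restricted eigenvalue or restricted isometry type. Stationary points of other non-convex functionals are analyzed in [15] under restricted strong convexity, and in [17] under a relaxed form of convexity.

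We close both gaps. The main results are the following.

1. For $\alpha=\beta$, convergence is decided by comparing the least penalty of a solution with the least penalty of a sequence that escapes to infinity (Theorem 2.4). For injective compact linear operators, we characterize both existence and convergence through the normalized columns (Theorems 2.2 and 2.5).
2. For every completely continuous $F$, minimization with $\alpha=\beta$ fails in a generic orthonormal basis (Theorem 2.7). For a weighted Gaussian matrix it fails almost surely (Example 5.1).
3. The iteration (1.3) does not share this failure. Under (1.5) with $\gamma<1$, injectivity of $F'(x^\dagger)$ and a step size restriction, it recovers every nonzero $x^\dagger\in\ell_1$ with a convergence rate, for every fixed $\eta\ge0$ (Theorems 4.3 and 4.5). For sparse solutions, a local version holds without (1.5) (Theorem 4.6).
4. For sparse solutions and small $\delta\le\alpha$, under additional compactness and smoothness assumptions, the whole sequence of iterates converges. If the variational method converges to $x^\dagger$, the limit is the global minimizer (Theorem 4.8).

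Several of our tools are borrowed. The comparison with a level at infinity follows the concentration-compactness method [14], and the splitting in Lemma 2.1 is that of [3]. Lemma 3.2 adapts inequalities from [4, 8]. We also use the convergence proof for Landweber iteration [10], the idea of geometrically decreasing thresholds [21], and the finite support argument of [2]. Non-existence of minimizers was observed earlier for the $\ell_0$ penalty [16], and for the $\ell_1$ penalty with an operator whose columns are dense in the unit sphere; see [11].

Section 2 treats well-posedness and Section 3 convergence rates. Section 4 analyzes the algorithm, and Section 5 contains three examples.

## 2 Well-posedness of the regularization problem

In this section $F:\ell_2\to Y$ is weakly sequentially closed and $0\le\eta\le1$, so that $\mathcal R_\eta\ge0$.

### 2.1 The regularization term

Every $x\in\ell_1$ has a *spike decomposition* $x=z+te_j$, in which $z_j=0$ and $|t|=\max_i|x_i|$. The first lemma shows that coercivity can be lost only through a single spike, and the Radon–Riesz property only at the origin.

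**Lemma 2.1.**

(i) *$\mathcal R_1(z+te_j)\le\|z\|_1$ for all $z\in\ell_1$, $t\in\mathbb R$ and $j$.*

(ii) *A spike decomposition satisfies $\mathcal R_1(x)\ge\frac12\|z\|_1$. If $\|x_n\|_2\to\infty$ and $\mathcal R_1(x_n)$ is bounded, then the spike decompositions $x_n=z_n+t_ne_{j_n}$ satisfy $|t_n|\to\infty$ and $\mathcal R_1(x_n)=\|z_n\|_1+o(1)$.*

(iii) *If $x_n\rightharpoonup x$ in $\ell_2$, then $\mathcal R_\eta(x)\le\liminf\mathcal R_\eta(x_n)$. If moreover $0\ne x\in\ell_1$ and $\mathcal R_\eta(x_n)\to\mathcal R_\eta(x)$, then $\|x_n-x\|_1\to0$.*

**Proof.** Part (i) follows from $\|x\|_2\ge|x_j|$.

For a spike decomposition of $x\neq0$ we have $\|x\|_2\le|t|+\|z\|_2^2/(2|t|)$, hence
$$\mathcal R_1(x)\ge\|z\|_1-\frac{\|z\|_2^2}{2|t|}.$$
The bound $\|z\|_2^2\le|t|\,\|z\|_1$ gives the first claim in (ii). In the second claim, $\|z_n\|_1$ is therefore bounded, so $|t_n|\to\infty$. The last display and (i) complete the proof of (ii).

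In (iii) we may assume that $\mathcal R_\eta(x_n)$ is bounded. Then $\|x_n\|_1$ is bounded and $x\in\ell_1$. Put $d_n=\|x_n-x\|_1$ and $b=\|x\|_2$. Dominated convergence gives $\|x_n\|_1=\|x\|_1+d_n+o(1)$, and weak convergence gives $\|x_n\|_2^2\le b^2+d_n^2+o(1)$. Thus
$$\mathcal R_\eta(x_n)-\mathcal R_\eta(x)\ge d_n+b-\sqrt{d_n^2+b^2}+o(1).$$
The main term is nonnegative, and it is at least $d_nb/(d_n+b)$ if $b>0$. ∎

By (iii) and the weak closedness of $F$, every bounded minimizing sequence of (1.2) has a subsequence converging weakly to a minimizer.

### 2.2 Existence

Let $A:\ell_2\to Y$ be a bounded linear operator with
$$Ae_j\ne0\ \text{ for all } j,\qquad Ae_j\to0. \tag{2.1}$$
Every injective compact operator has this property. We write $a_j=Ae_j/\|Ae_j\|$ for the normalized columns. As an operator on $\ell_1$, $A$ is the norm limit of its truncations to finitely many columns. Hence every $\ell_1$-bounded sequence has a subsequence with
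$$z_n\rightharpoonup z\ \text{ in }\ell_2,\qquad \|z\|_1\le\liminf\|z_n\|_1,\qquad Az_n\to Az. \tag{2.2}$$

**Theorem 2.2** (Existence). *Let $F=A$ satisfy (2.1). Then $\mathcal J^\delta_{\alpha,\alpha}$ has a minimizer for all $\alpha>0$ and all data $y^\delta\in Y$ if and only if $\sup_j|\langle y,a_j\rangle|$ is attained for every $y\in Y$.*

**Proof.** Let $d(y)=\inf_{t,j}\|y-tAe_j\|$. This function is $1$-Lipschitz, and $d(y)^2=\|y\|^2-\sup_j\langle y,a_j\rangle^2$. The stated condition means that the infimum $d(y)$ is always attained.

Assume the condition, and let $x_n$ be a minimizing sequence. If it has a bounded subsequence, we are done. Otherwise Lemma 2.1(ii) and (2.2) give $z\in\ell_1$ with
$$\inf\mathcal J^\delta_{\alpha,\alpha}\ge\tfrac12d(y^\delta-Az)^2+\alpha\|z\|_1 .$$
Choose $t,j$ attaining $d(y^\delta-Az)$. By Lemma 2.1(i), $z+te_j$ is a minimizer.

Conversely, take $y^\delta=y$ and $\alpha>2\|A\|\|y\|$. For a spike decomposition $x=z+te_j$ we have $\|Ax-y\|\ge d(y)-\|A\|\|z\|_1$. Therefore
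$$\mathcal J^\delta_{\alpha,\alpha}(x)\ge\tfrac12d(y)^2+\big(\tfrac\alpha2-\|A\|\|y\|\big)\|z\|_1 .$$
Since $\inf\mathcal J^\delta_{\alpha,\alpha}\le\frac12d(y)^2$, a minimizer has $z=0$ and attains $d(y)$. ∎

### 2.3 Stability and convergence

Minimizers need not exist, so we formulate convergence for almost minimizers.

**Definition 2.3.** A sequence $x_n$ is *regularizing* if there are parameters $\alpha_n\to0$ and data $y^{\delta_n}$ with $\delta_n^2/\alpha_n\to0$ such that
$$\mathcal J_n(x_n)\le\inf\mathcal J_n+o(\alpha_n),\qquad \mathcal J_n=\mathcal J^{\delta_n}_{\alpha_n,\eta\alpha_n}.$$
We put $m=\inf\{\mathcal R_\eta(x):F(x)=y^\dagger\}$ and define the *escape level*
$$m_\infty=\inf\big\{\liminf\mathcal R_\eta(v_n):\ F(v_n)\to y^\dagger,\ \|v_n\|_2\to\infty\big\}\in[0,\infty].$$

The escape level is infinite if $\eta<1$ or if $F$ is coercive. These are the cases considered in [7].

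**Theorem 2.4** (Stability and convergence). *Let $F(0)\ne y^\dagger$. The following are equivalent:*

(a) *$m<m_\infty$;*

(b) *every regularizing sequence has a subsequence converging in $\ell_1$ to an $\mathcal R_\eta$-minimizing solution of (1.1).*

*If they hold and $\alpha$ and $\delta^2/\alpha$ are small enough, then every minimizing sequence of $\mathcal J^\delta_{\alpha,\beta}$ has a subsequence converging in $\ell_1$ to a minimizer. This applies in particular to minimizers for data $y_n\to y^\delta$.*

*If $m_\infty<m$, then $\|x_n\|_2\to\infty$ for every regularizing sequence.*

**Proof.** Let $m_*=\min\{m,m_\infty\}$. Testing (1.2) with solutions and with the sequences that define $m_\infty$ gives
$$\inf\mathcal J^\delta_{\alpha,\beta}\le\tfrac12\delta^2+\alpha m_* .\tag{2.3}$$
So a regularizing sequence satisfies $F(x_n)\to y^\dagger$ and $\limsup\mathcal R_\eta(x_n)\le m_*$.

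Along a subsequence with $\|x_n\|_2\to\infty$ we have $\liminf\mathcal R_\eta(x_n)\ge m_\infty$, which forces $m_\infty\le m$. Along a weakly convergent subsequence, the limit $x$ solves (1.1) and is nonzero, and
$$m\le\mathcal R_\eta(x)\le\liminf\mathcal R_\eta(x_n)\le\limsup\mathcal R_\eta(x_n)\le m_* .$$
This forces $m\le m_\infty$, and the convergence is strong in $\ell_1$ by Lemma 2.1(iii). We have proved (a)⇒(b) and the last assertion. We have also shown that $\mathcal R_\eta(x_n)\to m_*$, and hence that $\inf\mathcal J_n/\alpha_n\to m_*$.

Suppose that $m_\infty\le m$. Choose $v_n$ with $\|v_n\|_2\ge n$, $\|F(v_n)-y^\dagger\|\le1/n$ and $\mathcal R_\eta(v_n)\le m_\infty+1/n$. For exact data and $\alpha_n=1/n$ we get $\mathcal J_n(v_n)\le\alpha_n(m_*+o(1))$. Thus $v_n$ is regularizing and (b) fails.

Finally, let $m<m'<m_\infty$. By the definition of $m_\infty$, there is $0<\sigma<\|F(0)-y^\dagger\|$ for which
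$$K=\{x:\|F(x)-y^\dagger\|\le\sigma,\ \mathcal R_\eta(x)\le m'\}$$
is bounded. For small $\alpha$ and $\delta^2/\alpha$, the infimum in (2.3) is less than $\alpha m'$, and $\mathcal J^\delta_{\alpha,\beta}(x)\le\alpha m'$ implies $x\in K$. A minimizing sequence therefore has a subsequence converging weakly to a minimizer. This minimizer lies in $K$, so it is nonzero. Both terms of (1.2) are lower semi-continuous along the subsequence and their sum converges, so each converges. Lemma 2.1(iii) gives convergence in $\ell_1$.

Minimizers for data $y_n\to y^\delta$ have bounded residuals, and hence form a minimizing sequence for $y^\delta$. ∎

We now compute the escape level. Let $\mathcal G(A)$ consist of $0$ and all real multiples of norm limits of subsequences of $(a_j)$. We assume that, for all sequences in $\ell_2$,
$$F(x_n)\to y^\dagger\iff Ax_n\to Ax^\dagger. \tag{2.4}$$
This is true for $F=A$. It is also true with $A=F'(x^\dagger)$ if (1.5) holds on $\ell_2$ with $\gamma<1$.

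**Theorem 2.5** (Escape level). *Let $\eta=1$, and assume (2.1) and (2.4). Then*
$$m_\infty=\inf\{\|z\|_1:\ z\in\ell_1,\ A(x^\dagger-z)\in\mathcal G(A)\}. \tag{2.5}$$
*If $A$ is injective and $\mathcal G(A)\cap A(\ell_1)=\{0\}$, then $m_\infty-m=\|x^\dagger\|_2$. For injective $F=A$, the inequality $m<m_\infty$ holds for all $0\neq x^\dagger\in\ell_1$ if and only if $\mathcal G(A)\cap A(\ell_1)=\{0\}$.*

**Proof.** Let $F(v_n)\to y^\dagger$ and $\|v_n\|_2\to\infty$, and let $\mathcal R_1(v_n)$ have a finite limit. Apply Lemma 2.1(ii) and (2.2) to the spike decompositions of $v_n$. Along a subsequence,
$$\|z\|_1\le\lim\mathcal R_1(v_n),\qquad t_nAe_{j_n}\to A(x^\dagger-z).$$
Since $|t_n|\to\infty$ and no column vanishes, $j_n\to\infty$. Hence $A(x^\dagger-z)\in\mathcal G(A)$, which proves "$\ge$" in (2.5).

Conversely, let $A(x^\dagger-z)=t\lim a_{j_n}$ with $t\ne0$, and put $t_n=t/\|Ae_{j_n}\|$. If $A(x^\dagger-z)=0$, put instead $j_n=n$ and $t_n=\|Ae_n\|^{-1/2}$. In both cases $v_n=z+t_ne_{j_n}$ is admissible in the definition of $m_\infty$, and $\mathcal R_1(v_n)\le\|z\|_1$. This proves (2.5).

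If $A$ is injective, then $m=\mathcal R_1(x^\dagger)$. If also $\mathcal G(A)\cap A(\ell_1)=\{0\}$, the only competitor in (2.5) is $z=x^\dagger$. If instead $0\ne Av\in\mathcal G(A)$ with $v\in\ell_1$, then $m_\infty=0$ for $x^\dagger=v$. ∎

**Remark 2.6.** In Theorem 2.5, suppose that $e_i=A^*\omega_i$ for all $i\in I(x^\dagger)$, and that $x^\dagger\neq0$. Then $\omega_i\perp\mathcal G(A)$, so every competitor in (2.5) agrees with $x^\dagger$ on $I(x^\dagger)$. Hence $m_\infty=\|x^\dagger\|_1>m$. Thus the source condition (1.4) also prevents escape.

### 2.4 Generic failure

A change of orthonormal basis replaces $F$ by $F\circ U$ with an orthogonal operator $U$. The orthogonal operators form a complete metric space $\mathcal O$ in the operator norm. We call $F$ *completely continuous* if $x_n\rightharpoonup x$ implies $F(x_n)\to F(x)$.

**Theorem 2.7** (Generic failure). *Let $F:\ell_2\to Y$ be completely continuous. There is a dense $G_\delta$ subset of $\mathcal O$ whose elements $U$ have the following property. For all $\alpha>0$ and $y^\delta\in Y$, the functional (1.2) for $F\circ U$ satisfies*
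$$\inf\mathcal J^\delta_{\alpha,\alpha}=\tfrac12\operatorname{dist}(y^\delta,F(\ell_2))^2 .$$
*Its minimizers are exactly the least-squares solutions with at most one nonzero entry. If there are none, every minimizing sequence tends to infinity in norm.*

**Proof.** For $x\in\ell_2$ and $\varepsilon>0$, the set
$$\mathcal O(x,\varepsilon)=\{U\in\mathcal O:\ \|F(tUe_j)-F(x)\|<\varepsilon\text{ for some }t,j\}$$
is open. To see that it is dense, fix $U\in\mathcal O$ and $T>\|x\|_2$. Since $x+TUe_j\rightharpoonup x$, there is $j$ for which $v=x+TUe_j$ satisfies $\|F(v)-F(x)\|<\varepsilon$. Let $V$ be the plane rotation taking $Ue_j$ to $v/\|v\|_2$. Then $VU\in\mathcal O(x,\varepsilon)$ and
$$\|VU-U\|=\big\|v/\|v\|_2-Ue_j\big\|_2\le2\|x\|_2/T .$$
As $T$ is arbitrary, density follows.

Intersect these sets over a countable dense set of points $x$ and over $\varepsilon=1/n$. By Baire's theorem we obtain a dense $G_\delta$ set on which
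$$\{F(tUe_j):t\in\mathbb R,\ j\in\mathbb N\}\ \text{ is dense in }F(\ell_2). \tag{2.6}$$
By Lemma 2.1, $\mathcal R_1$ vanishes exactly on the vectors $te_j$. This gives the value of the infimum and the description of the minimizers. A minimizing sequence with a bounded subsequence would produce a minimizer. ∎

In such a basis, no choice of $\alpha$ makes minimizers converge, even weakly, to a solution with two or more nonzero entries. Minimizers of (1.2) with $\eta\uparrow1$ form a minimizing sequence for $\eta=1$, and so do minimizers over $\mathbb R^n$ with $n\to\infty$. Both therefore blow up when the limit problem has no minimizer.

The same argument shows that, for injective linear problems, the coercivity assumed in [7] is necessary for a theory that does not depend on the basis.

**Corollary 2.8.** *Let $A$ be bounded, linear and injective, and let $\eta=1$. The inequality $m<m_\infty$ holds for $F=AU$, for all $U\in\mathcal O$ and all $0\ne x^\dagger\in\ell_1$, if and only if $A$ is bounded below.*

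**Proof.** If $A$ is bounded below, then $m_\infty=\infty$. Otherwise $A$ is not bounded below on any closed subspace of finite codimension, so there is $U_0\in\mathcal O$ with $AU_0e_{2j}\to0$. The same holds for all $U$ in the closed set $\{U\in\mathcal O:U-U_0\text{ compact}\}$, which is invariant under plane rotations. The preceding proof, carried out in this set with even indices, gives a $U$ satisfying (2.6).

Take $x^\dagger=e_1+e_2$. There are vectors $v_n$ with $\mathcal R_1(v_n)=0$ and $AUv_n\to AUx^\dagger$. By injectivity and Lemma 2.1(iii), they have no bounded subsequence. Thus $m_\infty=0$. ∎

## 3 Convergence rate of the regularized solutions

We derive one inequality that controls both the minimizers and the iterates. From now on $\eta\ge0$ is arbitrary unless it is restricted explicitly.

**Assumption 3.1.** The solution $x^\dagger\in\ell_1$ is nonzero, and $F$ is Fréchet differentiable at $x^\dagger$ with $A=F'(x^\dagger)$. Every $h\in\ell_1$ with $Ah=0$ vanishes on $I(x^\dagger)$.

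The last requirement holds if $A$ is injective, and also under (1.4). We work on a ball $B_\rho$ with
$$(\eta^2-1)\rho^2<\|x^\dagger\|_2^2 ,\tag{3.1}$$
which is no restriction when $\eta\le1$. For a finite set $I\subset I(x^\dagger)$ put $\tau_I=\sum_{i\notin I}|x_i^\dagger|$, and let $w_I$ be the restriction of $w$ to $I$. Define
$$D(x,z)=\|z\|_1-\|x^\dagger\|_1-\eta\langle u(x),z-x^\dagger\rangle .$$

**Lemma 3.2.** *Let Assumption 3.1 and (3.1) hold. There are $\mu>0$, $C_0>0$ and, for each finite $I\subset I(x^\dagger)$, a number $\kappa_I\ge1$ such that*
$$D(x,z)\ge\mu\|z-x^\dagger\|_1-2\tau_I-\kappa_I\|A(z-x^\dagger)\|-C_0\|z-x\|_2 \tag{3.2}$$
*for all $x\in B_\rho$ and $z\in\ell_1$. Under (1.4) one can take $\kappa_I=C'+2\sum_{i\in I}\|\omega_i\|$, with $C'$ independent of $I$.*

**Proof.** Put $b=\|x^\dagger\|_2$, $h=x-x^\dagger$, $w=z-x^\dagger$ and $u=u(x)$. By (3.1) there is $\varepsilon\in(0,b/2)$ with
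$$\theta:=\frac{\eta(\rho+\varepsilon)}{\sqrt{(b-2\varepsilon)^2+(\rho+\varepsilon)^2}}<1 .$$
Choose a finite set $I_0\subset I(x^\dagger)$ with $\|x^\dagger-x^\dagger_{I_0}\|_2\le\varepsilon$.

If $\|h_{I_0}\|_2\le\varepsilon$, then $\|x_{I_0}\|_2\ge b-2\varepsilon$ and $\|x-x_{I_0}\|_2\le\rho+\varepsilon$, so $\eta\|u-u_{I_0}\|_2\le\theta$. If $\|h_{I_0}\|_2>\varepsilon$, then $\langle u,h\rangle\le\rho\le(\rho/\varepsilon)\|h_{I_0}\|_2$. In both cases, with $C_1=\eta\max\{1,\rho/\varepsilon\}$,
$$\eta\langle u,h\rangle\le\theta\|h\|_2+C_1\|h_{I_0}\|_2 .$$
Since $w-h=z-x$, it follows with $C_0=1+\eta+C_1$ that
$$\eta\langle u,w\rangle\le\theta\|w\|_1+C_1\|w_{I_0}\|_1+C_0\|z-x\|_2 .\tag{3.3}$$
The triangle inequality in each component gives
$$\|z\|_1-\|x^\dagger\|_1\ge\|w\|_1-2\|w_I\|_1-2\tau_I .\tag{3.4}$$

Let $\mu=(1-\theta)/2$ and $p(w)=C_1\|w_{I_0}\|_1+2\|w_I\|_1$. By (3.3) and (3.4), it remains to find $\kappa_I$ with
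$$p(w)\le\mu\|w\|_1+\kappa_I\|Aw\|\qquad(w\in\ell_1).$$
If there were none, we could choose $w_n$ with $\|w_n\|_1=1$ and $p(w_n)>\mu+n\|Aw_n\|$. A weak $\ell_2$-limit $w$ of a subsequence would belong to $\ell_1$ and satisfy $Aw=0$ and $p(w)\ge\mu$. This contradicts Assumption 3.1. Under (1.4), use $|w_i|\le\|\omega_i\|\|Aw\|$ instead. ∎

All error bounds will be expressed through
$$\mathcal E(\alpha,\delta)=\frac{\delta^2}{\alpha}+\inf_I\big(\kappa_I^2\alpha+\tau_I\big).\tag{3.5}$$
It tends to zero when $\alpha\to0$ and $\delta^2/\alpha\to0$. Its infimum over $\alpha$ is $\inf_I(2\kappa_I\delta+\tau_I)$, which has the form of the rate known for convex $\ell_1$ regularization [4, 8]. If $x^\dagger$ is sparse and $\kappa=\kappa_{I(x^\dagger)}$, then
$$\mathcal E(\alpha,\delta)\le(1+\kappa^2)\alpha\qquad\text{for }\delta\le\alpha. \tag{3.6}$$

**Theorem 3.3.** *Let $F:\ell_2\to Y$ be weakly sequentially closed, let $\eta\le1$, and let Assumption 3.1 hold. Suppose that $x^\dagger$ is the only $\mathcal R_\eta$-minimizing solution and that $m<m_\infty$. Suppose also that either $x^\dagger$ is sparse, or (1.5) holds near $x^\dagger$ with $\gamma<1$. If $\alpha$ and $\delta^2/\alpha$ are small enough, every minimizer $x$ of (1.2) satisfies*
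$$\|x-x^\dagger\|_1\le\frac6\mu\,\mathcal E(\alpha,\delta).$$
*In particular, the error is $O(\delta)$ for sparse $x^\dagger$ and $\alpha=\delta$.*

**Proof.** We have $F(0)\neq y^\dagger$, since otherwise $0$ would be a minimizing solution. By Theorem 2.4, we may assume that $h=x-x^\dagger$ is as small as we wish. Put $r=F(x)-y^\delta$. For every $I$,
$$\|Ah\|\le2\|r\|+2\delta+\frac{\mu}{2\kappa_I}\|h\|_1 .$$
Under (1.5) this holds without the last term. In the sparse case it follows from differentiability, because there are only finitely many sets $I$.

Since $\|x\|_2-\|x^\dagger\|_2\le\langle u(x),h\rangle$, we have $\mathcal R_\eta(x)-\mathcal R_\eta(x^\dagger)\ge D(x,x)$. Minimality and (3.2) now give
$$\tfrac12\|r\|^2+\tfrac12\mu\alpha\|h\|_1\le\tfrac12\delta^2+2\alpha\tau_I+2\alpha\kappa_I(\|r\|+\delta).$$
Apply Young's inequality to the last term and take the infimum over $I$. ∎

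## 4 Computational approach

We now study (1.3) directly. The values of (1.2) are of little use here, since by Theorem 2.7 the smallest ones may occur only far from $x^\dagger$. We estimate the distance to $x^\dagger$ instead. Except when we refer to global minimizers, $F$ need only be defined near the ball in question.

### 4.1 One step of the iteration

**Assumption 4.1.** On $B_\rho$, the operator $F$ is continuously Fréchet differentiable, $\|F'(x)\|\le L$, and (1.5) holds for all $x,\tilde x$. The parameters satisfy
$$0\le\gamma<1,\qquad0<s<2,\qquad L^2<2\lambda(2-s)(1-\gamma).\tag{4.1}$$

For a given $x$, let $z$ and $x^+$ be the vectors produced by (1.3), and put $h=x-x^\dagger$ and $r=F(x)-y^\delta$. We use the inequalities
$$\|F'(x)h-r\|\le\gamma\|r\|+2\Delta,\qquad\|Ah\|\le2\|r\|+2\Delta .\tag{4.2}$$
Under Assumption 4.1, they hold on $B_\rho$ for every $\Delta\ge\delta$.

**Lemma 4.2.** *Let Assumption 3.1, (3.1) and (4.1) hold, and let $F$ be differentiable with $\|F'\|\le L$ on $B_\rho$. There are constants $C>c>0$, independent of $x$, $\alpha$, $\Delta$ and the data, such that every $x\in B_\rho$ satisfying (4.2) obeys*
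$$\|x^+-x^\dagger\|_2\le\max\{\|x-x^\dagger\|_2,\ C\mathcal E(\alpha,\Delta)\}-c\alpha .\tag{4.3}$$
*If moreover $x^+=x$, then $\|x-x^\dagger\|_1\le C\mathcal E(\alpha,\Delta)$.*

**Proof.** Put $d=z-x$, $w=z-x^\dagger$ and $h^+=x^+-x^\dagger$. Expanding the square gives
$$\|h^+\|_2^2=\|h\|_2^2+2s\langle d,w\rangle-s(2-s)\|d\|_2^2 .$$
The vector $z$ is sparse, and by the definition of soft thresholding
$$\lambda d=-F'(x)^*r+\beta u(x)-\alpha\xi \tag{4.4}$$
with a subgradient $\xi\in\ell_2$ of $\|\cdot\|_1$ at $z$. Thus $\langle\xi,w\rangle\ge\|z\|_1-\|x^\dagger\|_1$. Using $w=h+d$ and the first inequality in (4.2), we obtain
$$\lambda\langle d,w\rangle\le-(1-\gamma)\|r\|^2+2\Delta\|r\|+L\|r\|\|d\|_2-\alpha D(x,z).$$
By (4.1), the quadratic form $(1-\gamma)p^2-Lpq+\frac12\lambda(2-s)q^2$ is positive definite. Hence, with $\nu=(\|r\|^2+\|d\|_2^2)^{1/2}$ and some $c_0>0$,
$$\frac{\lambda}{2s}\big(\|h^+\|_2^2-\|h\|_2^2\big)\le-c_0\nu^2+2\Delta\nu-\alpha D(x,z).\tag{4.5}$$

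We have $\|Aw\|\le2\|r\|+2\Delta+L\|d\|_2$ and $\|w\|_1\ge\|h\|_2-\|d\|_2$. Since $\kappa_I\ge1$, Lemma 3.2 yields
$$D(x,z)\ge\tfrac\mu2\big(\|w\|_1+\|h\|_2\big)-2\tau_I-C_2\kappa_I(\nu+\Delta),$$
with $C_2$ independent of $I$. Insert this into (4.5), maximize over $\nu$, and take the infimum over $I$. With $c=s\mu/(4\lambda)$ and a sufficiently large $C\ge8c$, we get
$$\|h^+\|_2^2\le\|h\|_2^2-4c\alpha\big(\|w\|_1+\|h\|_2-E\big),\qquad E=\tfrac C2\,\mathcal E(\alpha,\Delta).\tag{4.6}$$
If $x^+=x$, then $w=h$ and the last assertion follows.

Let $T=\max\{\|h\|_2,2E\}$ and $f(t)=t^2-4c\alpha(t-E)$. Since $\mathcal E\ge\alpha$, we have $E\ge4c\alpha$. Therefore
$$f(0)\le E^2\le(T-c\alpha)^2,\qquad f(T)\le T^2-2c\alpha T\le(T-c\alpha)^2 .$$
By (4.6) and the convexity of $f$, $\|h^+\|_2^2\le f(\|h\|_2)\le(T-c\alpha)^2$. ∎

### 4.2 Convergence analysis

**Theorem 4.3** (Regularization by soft thresholding). *Let Assumptions 3.1 and 4.1 and condition (3.1) hold. If $x^0\in B_\rho$ and $C\mathcal E(\alpha,\delta)\le\rho$, then the iterates (1.3) stay in $B_\rho$, and*
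$$\|x^k-x^\dagger\|_2\le\max\big\{\|x^0-x^\dagger\|_2-c\alpha k,\ C\mathcal E(\alpha,\delta)\big\}\qquad\text{for all }k\ge0 .$$
*Every fixed point $x\in B_\rho$ satisfies $\|x-x^\dagger\|_1\le C\mathcal E(\alpha,\delta)$.*

**Proof.** Apply Lemma 4.2 inductively with $\Delta=\delta$. ∎

The bound holds for arbitrarily large $k$, so the iteration need not be stopped early. For sparse $x^\dagger$ and $\alpha=\delta$, all iterates with $k\ge\rho/(c\delta)$ have error $O(\delta)$.

**Remark 4.4.** The radius in (3.1) cannot be enlarged. Take $F(x)=x_1\in\mathbb R$, $x^\dagger=e_1$, $s=\lambda=1$ and exact data. Let $x^0=e_1+te_2$ with $t>0$ and $(\eta^2-1)t^2>1$. For small $\alpha$, the first component stays in $[1-\alpha,1+\beta]$. The second grows in each step by at least
$$\alpha\Big(\frac{\eta t}{\sqrt{(1+\beta)^2+t^2}}-1\Big)>0,$$
so the iteration diverges.

If the derivative is injective, the restriction (3.1) disappears for each fixed initial guess.

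**Theorem 4.5** (Arbitrary ratio $\beta/\alpha$). *Let Assumption 4.1 hold with any radius $\rho$. Let $0\ne x^\dagger\in\ell_1$, and let $F'(x^\dagger)$ be injective on $\ell_2$. Fix $\eta\ge0$ and $x^0$ with $\|x^0-x^\dagger\|_2<\rho$. Choose $\rho'\le\rho$ satisfying (3.1), and let $c,C,\mathcal E$ correspond to $\rho'$. Then there is $k_0$ such that, for all sufficiently small $\alpha$ and $\delta^2/\alpha$,*
$$\|x^k-x^\dagger\|_2\le C\mathcal E(\alpha,\delta)\qquad\text{for all }k\ge k_0+\rho'/(c\alpha).$$

**Proof.** For $\alpha=\beta=\delta=0$, (1.3) is the Landweber iteration. Denote its iterates, errors and residuals by $\tilde x^k$, $h_k$ and $r_k$. We show that $h_k\to0$ by the argument of [10].

The derivation of (4.5) applies with $\Delta=0$ and without the last term. So $\|h_k\|_2$ is nonincreasing and $\sum\|r_k\|^2<\infty$. Since $\|Ah_k\|\le2\|r_k\|$ and $A$ is injective, $h_k\rightharpoonup0$. There are arbitrarily large $l$ with $\|r_l\|\le\|r_i\|$ for all $i\le l$. For such $l$ and $i\le l$, (1.5) gives
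$$\|F'(\tilde x^i)h_l\|\le2\|r_i\|+2\|r_l-r_i\|\le6\|r_i\|.$$
Hence, for $j<l$,
$$\|h_l\|_2^2=\langle h_j,h_l\rangle-\frac s\lambda\sum_{i=j}^{l-1}\langle r_i,F'(\tilde x^i)h_l\rangle\le\langle h_j,h_l\rangle+\frac{6s}\lambda\sum_{i\ge j}\|r_i\|^2 .$$
Letting first $l\to\infty$ and then $j\to\infty$ proves that $h_k\to0$.

Choose $k_0$ with $\|h_{k_0}\|_2<\rho'$. The maps $\mathbb S_t$ are nonexpansive and converge pointwise on $\ell_2$ to the identity as $t\to0$. Moreover $\|\beta u(x)\|_2\le\eta\alpha$, and $F$ and $F'$ are continuous. By induction, $x^k\to\tilde x^k$ as $\alpha,\delta\to0$ for each $k\le k_0$, uniformly in the data. So for small $\alpha$ and $\delta$ these iterates lie in $B_\rho$, and $x^{k_0}\in B_{\rho'}$. Now apply Theorem 4.3 on $B_{\rho'}$. ∎

### 4.3 Decreasing thresholds

For sparse solutions, decreasing thresholds reduce the number of steps to $O(\log(1/\delta))$. They also keep the linearization error below the current threshold, which makes the cone condition unnecessary near $x^\dagger$.

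**Theorem 4.6** (Continuation). *Let $x^\dagger$ be sparse and let Assumption 3.1 hold. Assume one of the following:*

(a) *Assumption 4.1 and (3.1) hold;*

(b) *$F$ is continuously Fréchet differentiable near $x^\dagger$, $0<s<2$, $\|A\|^2<2\lambda(2-s)$, and $\eta\ge0$ is arbitrary.*

*Then there are $M>0$, $\vartheta_0\in(0,1)$ and $\rho_0>0$, with $\rho_0=\rho$ in case (a), for which the following holds. Let $\vartheta_0\le\vartheta<1$, $\alpha_0>0$, $0\le\delta\le\alpha_0$ and $\|x^0-x^\dagger\|_2\le M\alpha_0\le\rho_0$. If step $k$ of (1.3) uses*
$$\alpha_k=\max\{\alpha_0\vartheta^k,\delta\},\qquad\beta_k=\eta\alpha_k,$$
*then $\|x^k-x^\dagger\|_2\le M\alpha_k$ for all $k\ge0$.*

**Proof.** In case (b), first choose $\rho$ so small that (3.1) holds and that (4.1) holds with $\gamma=0$ and $L=\sup_{B_\rho}\|F'\|$. In both cases put $M=C(1+\kappa^2)$ and $\vartheta_0=1-c/M$. In case (b), then choose $\rho_0\le\rho$ with $\|F'(x)-A\|\le1/(2M)$ on $B_{\rho_0}$.

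Suppose that $h=x^k-x^\dagger$ satisfies $\|h\|_2\le M\alpha_k$. We claim that (4.2) holds with $\Delta=\alpha_k$. In case (a) this follows from $\alpha_k\ge\delta$. In case (b), both $F'(x^k)h$ and $Ah$ differ from $F(x^k)-y^\dagger$ by at most $\|h\|_2/M\le\alpha_k$, and hence from $r$ by at most $2\alpha_k$. By (4.3) and (3.6),
$$\|x^{k+1}-x^\dagger\|_2\le(M-c)\alpha_k\le M\vartheta\alpha_k\le M\alpha_{k+1}.\qquad∎$$

For linear problems, the injectivity hypothesis cannot be weakened if all sparse solutions are to be recovered.

**Proposition 4.7.** *Let $F=A$ be linear, $\eta\ge0$, $0<s<2$ and $\|A\|^2<2\lambda(2-s)$. The conclusion of Theorem 4.6(b) holds for every sparse $x^\dagger\ne0$ if and only if $A$ is injective on $\ell_1$.*

**Proof.** Only necessity needs proof. Let $Av=0$ with $\|v\|_1=1$. Choose a finite set $I\subset I(v)$ with $\|v_I\|_1\ge\frac34$, and an index $j\notin I$ with $\eta|v_j|<\frac14$. Put
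$$x^\dagger=te_j-\sum_{i\in I}\operatorname{sign}(v_i)e_i,$$
where $t$ is so large that $\eta|\langle u(x^\dagger),v\rangle|<\frac14$. Take $\delta=0$, $x^0=x^\dagger$ and $\alpha_0$ small.

If the conclusion held, all $x^k$ and $z^k$ would be close to $x^\dagger$, and $x^k\to x^\dagger$. The subgradient in (4.4) would then equal $-\operatorname{sign}(v_i)$ for $i\in I$, so
$$\lambda\langle z^k-x^k,v\rangle=\alpha_k\langle\eta u(x^k)-\xi^k,v\rangle\ge\alpha_k\big(-\tfrac14+\tfrac34-\tfrac14\big)>0 .$$
Thus $\langle x^k,v\rangle$ would increase strictly, which contradicts $x^k\to x^0$. ∎

### 4.4 The limit of the iteration

We return to a fixed parameter $\alpha$.

**Theorem 4.8.** *Let Assumptions 3.1 and 4.1 and condition (3.1) hold with $s=1$. Suppose that $x^\dagger$ is sparse, that $A$ is injective with $Ae_j\to0$, and that $F'$ is Lipschitz continuous near $x^\dagger$. There is $\bar\alpha>0$ such that the following hold for $\delta\le\alpha\le\bar\alpha$.*

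(i) *The iteration (1.3) has exactly one fixed point $\bar x$ in $B_\rho$. It is sparse and satisfies $\|\bar x-x^\dagger\|_1=O(\alpha)$. It is a Lipschitz function of $y^\delta$, with a constant independent of $\alpha$.*

(ii) *For every $x^0\in B_\rho$, the iterates converge to $\bar x$, eventually at a linear rate.*

(iii) *If the hypotheses of Theorem 3.3 also hold, then $\bar x$ is the unique global minimizer of (1.2).*

**Proof.** Write the iteration map as
$$\mathcal T(x)=\mathbb S_{\alpha/\lambda}(x+g(x)/\lambda),\qquad g(x)=\beta u(x)-F'(x)^*(F(x)-y^\delta).$$
Let $M=C(1+\kappa^2)$ and $M\bar\alpha\le\rho$. By Lemma 4.2 and (3.6), the ball $B_{M\alpha}$ is invariant under $\mathcal T$ and is reached by every orbit that starts in $B_\rho$. Every fixed point in $B_\rho$ is within $M\alpha$ of $x^\dagger$ in the $\ell_1$-norm.

On $B_{M\alpha}$ we have $\|r\|\le(LM+1)\alpha$, $\|F'(x)-A\|=O(\alpha)$ and $\|u(x)-u(x^\dagger)\|_2=O(\alpha)$. Thus, uniformly in $j\notin I(x^\dagger)$,
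$$|g_j(x)|\le(LM+1)\|Ae_j\|\,\alpha+O(\alpha^2).$$
Choose $N\ge\max I(x^\dagger)$ and $\bar\alpha$ so that the right-hand side is at most $\alpha/2$ for $j>N$. For these indices,
$$|\mathcal T(x)_j|\le\max\{|x_j|-\alpha/(2\lambda),\,0\}.$$
Let $V=\operatorname{span}\{e_1,\dots,e_N\}$ and let $P$ be the orthogonal projection onto $V$. Then $K=B_{M\alpha}\cap V$ is invariant, contains all fixed points in $B_\rho$, and is reached by every orbit after finitely many steps.

For $x,x'\in K$, the Lipschitz continuity of $F'$ and $u$ near $x^\dagger$ and the bound on $r$ give
$$\|g(x)-g(x')+A^*A(x-x')\|_2\le O(\alpha)\|x-x'\|_2 .$$
The operator $\mathrm{Id}-PA^*A/\lambda$ has norm less than $1$ on $V$, because $A$ is injective and $\|A\|^2<2\lambda$. On $K$ we have $\mathcal T(x)=\mathbb S_{\alpha/\lambda}(x+Pg(x)/\lambda)$. So for small $\bar\alpha$, $\mathcal T$ is a contraction of $K$, with a factor independent of $\alpha$ and of the data. Changing the data from $y$ to $y'$ changes $\mathcal T$ by at most $L\|y-y'\|/\lambda$. Banach's fixed point theorem now gives (i) and (ii).

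In (iii), Theorem 2.4 shows that for small $\bar\alpha$ minimizers exist, are nonzero, and lie in the interior of $B_\rho$. Their first-order condition is $g(x)\in\alpha\,\partial\|x\|_1$, which is equivalent to $\mathcal T(x)=x$. ∎

The range $\beta>\alpha$ is useful in its own right. For solutions with equal amplitudes, it contains a ratio that removes the bias completely.

**Corollary 4.9.** *In Theorem 4.8, suppose that the nonzero entries of $x^\dagger$ have equal modulus and that $\eta=|I(x^\dagger)|^{1/2}$. Then $\|\bar x-x^\dagger\|_2=O(\delta)$, uniformly for $\delta\le\alpha\le\bar\alpha$. If $\delta/\alpha$ is small enough, then $I(\bar x)=I(x^\dagger)$.*

**Proof.** Here $\eta u(x^\dagger)=\operatorname{sign}(x^\dagger)$, so $x^\dagger$ is the fixed point for exact data. The error bound follows from Theorem 4.8(i). It implies $g_j(\bar x)=O(\delta)$ uniformly in $j\notin I(x^\dagger)$, whereas $\bar x_j\ne0$ requires $|g_j(\bar x)|=\alpha$. For small $\delta$ it also keeps the entries in $I(x^\dagger)$ away from zero. ∎

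## 5 Examples

**Example 5.1** (Nonlinear Gaussian measurements). Let $Y=\ell_2$ and $K=(p_ig_{ij}q_j)_{i,j\ge1}$, where the $g_{ij}$ are independent standard Gaussian variables and $p,q\in\ell_2$ have positive entries. In analogy with the compressive sensing model of [7], put
$$F(x)=\hat a(Kx),\qquad\hat a(t)=t+\tfrac16\sin t,$$
with $\hat a$ acting componentwise.

Almost surely $K$ is a Hilbert–Schmidt operator. The vectors $(g_{ij}q_j)_j$, $i\ge1$, are independent and identically distributed with full support in $\ell_2$. They are therefore almost surely dense, and $K$ is injective. For the same reason, the vectors $Ke_j/q_j=(p_ig_{ij})_i$ are almost surely dense in $Y$.

Since $\hat a$ is a homeomorphism of $\ell_2$, it follows that $\inf\mathcal J^\delta_{\alpha,\alpha}=0$ for all $\alpha$ and all data. There is no minimizer unless $y^\delta$ has the form $F(te_j)$.

On the other hand, $F'$ is bounded and Lipschitz continuous, each $F'(x)$ is compact and injective, and (1.5) holds on $\ell_2$ with $\gamma=\frac25$. Let $x^\dagger\ne0$ be sparse, and take $x^0=0$, $s=1$, $\lambda$ as in (4.1), and $\alpha=\beta=\delta$ small. By Theorem 4.8, the iteration converges to a point within $O(\delta)$ of $x^\dagger$.

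**Example 5.2** (Second derivative in the Haar basis). Let $A$ represent the operator $f\mapsto\int_0^t(t-\tau)f(\tau)\,d\tau$ on $L^2(0,1)$, with $f$ expanded in the Haar basis. The image of a Haar wavelet vanishes to the left of its support, is monotone on the support, and is constant to the right. So $\mathcal G(A)$ consists of the multiples of the step functions $1_{(t_0,1)}$, $0\le t_0<1$.

Functions in the range of $A$ are continuous and vanish at $0$. Hence $\mathcal G(A)\cap A(\ell_1)=\{0\}$. By Theorems 2.4, 2.5 and 3.3, minimization with $\alpha=\beta$ converges strongly for every $0\ne x^\dagger\in\ell_1$, with rate $O(\delta)$ in the sparse case.

Here $A$ is not coercive. Condition (1.4) fails for every $i$, since functions in the range of the adjoint are continuous and vanish at $1$. If the data are a nonzero element of $\mathcal G(A)$, the infimum of (1.2) is zero and is not attained. Thus convergence does not imply existence for all data.

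**Example 5.3** (Electrical impedance tomography). Let $\Omega\subset\mathbb R^d$, $d\ge3$, be a smooth bounded domain. Let $\{\phi_i\}$ be an orthonormal basis of $H^l_0(\Omega)$, where $l>d/2+2$ is an integer, and put $\sigma_x=\exp(\sum x_i\phi_i)$. Let $F(x)$ be the Dirichlet-to-Neumann map of $\nabla\cdot\sigma_x\nabla$, regarded as a Hilbert–Schmidt operator from $H^d(\partial\Omega)$ to $H^{-1/2}(\partial\Omega)$. The map $F$ is smooth. It is completely continuous because $H^l_0(\Omega)$ embeds compactly into $C(\bar\Omega)$.

Let $\psi=\sum h_i\phi_i$, and let $v_f,v_g$ be the solutions with boundary values $f,g$. Integration by parts gives
$$\langle(F'(x)h)f,g\rangle=\int_\Omega\psi\,\sigma_x\nabla v_f\cdot\nabla v_g=\frac12\int_\Omega v_fv_g\,\nabla\cdot(\sigma_x\nabla\psi).$$
For positive conductivities in $C^2(\bar\Omega)$ and $d\ge3$, products of solutions span a dense subspace of $L^1(\Omega)$ [19]. So $F'(x)h=0$ implies $\nabla\cdot(\sigma_x\nabla\psi)=0$, and then $\psi=0$ by its boundary values. Thus $F'(x)$ is injective.

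By Theorem 2.7, in a generic basis no minimizer of $\mathcal J^\delta_{\alpha,\alpha}$ has more than one nonzero coefficient. By Theorem 4.6(b), in every basis the iteration with decreasing thresholds locally recovers each sparse $x^\dagger\neq0$ with error $O(\delta)$ in $O(\log(1/\delta))$ steps.

## 6 Conclusion

At $\alpha=\beta$, the only obstruction to convergence of the variational method for $y^\dagger\neq F(0)$ is a single spike escaping to infinity. When this is excluded, convergence is strong. For completely continuous operators, the obstruction occurs in a generic basis. The soft thresholding algorithm needs no such condition on the basis. Under injectivity and the tangential cone condition it regularizes for every fixed ratio $\beta/\alpha$, and for sparse solutions a local version needs only a continuous derivative that is injective at the solution.

Our constants depend on $x^\dagger$, and the parameters are chosen a priori. We have not treated a posteriori rules, nor convergence of the whole sequence of iterates for non-sparse solutions.
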